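# The Shape of the Efficient Frontier: A Characterization and the Price of Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Sandow learn a probabilistic model by computing a one-parameter family of Pareto optimal models, the efficient frontier, and keeping the member that performs best on a hold-out sample. We ask which families of models can be efficient frontiers, and how much can be gained by choosing from one in hindsight. For a broad class of utilities and arbitrary odds, we show that a single inequality is necessary and, up to approximation, sufficient for given models to lie on a frontier. For logarithmic utility, we then determine the worst-case price of hindsight (the Shtarkov sum) up to absolute constants. Suppose that there are $n$ hold-out observations, that the search range has logarithmic length $L$, and that the in-sample utility varies by $\Delta$ across it. The price is of order $1+\sqrt{n\Delta L}$ for $L\le n\Delta$, and of order $1+n\Delta\log^2(eL/(n\Delta))$ otherwise. These bounds involve neither the features nor the number of states. A long frontier can thus behave like a family with two parameters. We deduce oracle inequalities for hold-out selection that require no smoothness of the frontier, and show that no selection rule can avoid a remainder of order $(\log n)/n$.

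**Keywords:** Efficient Frontier, Expected Utility, Generalized Relative Entropy, Hold-Out Selection, Shtarkov Sum

## 1. Introduction

An investor who has backtested many models and kept the best one ought to discount its record. If the models form a finite list, he can base the discount on their number. If they form a continuum, he needs to know something about its shape.

Friedman and Sandow (2003) give such a continuum to an investor who bets in a horse race. For each tolerance $\alpha$, they minimize a utility-based relative entropy to a prior, over the models whose feature means are within $\alpha$ of the training data. They choose $\alpha$ on a hold-out sample, and remark (in their Section 2.4) that this step can hardly overfit, since only one number is chosen. That reason is not enough, because a curve can fill a simplex. Whether the remark is correct depends on which curves the method can produce. We answer this question, and then use the answer to measure the overfitting.

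The divergence between two Pareto optimal models is bounded in terms of their divergences from the prior and their in-sample utilities (see Theorem 1). This bound is elementary. It refines the Pythagorean inequality (see Csiszár, 1975, and Grünwald and Dawid, 2004), and similar estimates are familiar in regularization theory (see, for example, Burger and Osher, 2004, or Maillard et al., 2021). Our first main result is that the frontier obeys no other constraint (see Theorem 2). The result is in the spirit of the interpolation theorems of Afriat (1967) and Taylor et al. (2017). Qian and Qian (2019) characterize regularization paths when the convex penalty may be chosen freely. Here the forms of the divergence and of the penalty are fixed, and the freedom lies in the features, the data, and a few added states of negligible probability.

We measure overfitting by the cost of a claim that pays the wealth of the best model in hindsight (see Ordentlich and Cover, 1998). This cost is a Shtarkov (1987) sum. For a regular family with $k$ parameters it grows like $n^{k/2}$, with a constant that depends on the family (see Rissanen, 1996). For logistic regression with $J$ features, its logarithm is of worst-case order $J\log(en/J)$ (see Chardon et al., 2026). Our second main result gives the exact worst-case order for a frontier, with no dependence on $J$ (see Theorems 3 and 4). The squared logarithm in the answer has the same origin as the one in the Rademacher–Menshov theorem on orthogonal series (see, for example, Kashin and Saakyan, 1989). We borrow its dyadic argument and the idea of a moving logarithmic peak.

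Earlier work on the complexity of regularization paths counts their linear pieces (see Gärtner et al., 2012, and Mairal and Yu, 2012), or the grid points needed to approximate their objective values (see Giesen et al., 2012, and Ndiaye et al., 2019). Oracle inequalities for validation over a continuum have been proved under entropy or Lipschitz conditions (see Lecué and Mitchell, 2012, and Feng and Simon, 2019). For logarithmic utility, our Theorem 6 needs no such condition and no bound on likelihood ratios. In the Gaussian linear model, a ridge penalty can be tuned at the cost of a constant number of parameters (see Bellec and Yang, 2020). Theorem 7 shows that the analogous statement fails for the efficient frontier.

Our lower bounds are worst-case statements, and we prove them for logarithmic utility only. Section 2 treats discrete models and Section 3 conditional densities. The longer proofs are in the appendices.

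## 2. Discrete Probability Models

Throughout, $c_0$ and $C_0$ denote positive absolute constants, whose values may change from line to line.

### 2.1 Preliminaries

We recall the setting of Friedman and Sandow (2003). A race has states $y=1,\dots,m$ and odds $O_y>0$.

**Assumption 1** *The utility $U$ is twice continuously differentiable on $(w_0,\infty)$, where $-\infty\le w_0<1/\sum_yO_y^{-1}$, and $U'>0>U''$. Moreover, $U(W)\to-\infty$ and $U'(W)\to\infty$ as $W\downarrow w_0$, and $U'(W)\to0$ as $W\to\infty$.*

This covers the logarithmic family, the exponential utility, and the power utilities with relative risk aversion greater than one.

An investor who believes a positive probability vector $q$ chooses the weights $b(q)$, with sum one, that maximize $\sum_yq_yU(b_yO_y)$. We write $W_y(q)=b_y(q)O_y$ and $u_y(q)=U(W_y(q))$. The first-order condition is

$$q_yO_yU'(W_y(q))=\lambda(q)\quad\text{for all }y. \tag{1}$$

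The generalized relative entropy is

$$D(q\|q')=E_q[u(q)-u(q')]=\sum_yq_y\int_{W_y(q)}^{W_y(q')}\big[U'(W_y(q))-U'(w)\big]\,dw. \tag{2}$$

The second form follows from Equation 1, and each of its terms is nonnegative. For $U=\log$ we have $b(q)=q$ and $\lambda(q)=1$, and $D$ is the Kullback–Leibler divergence, $\mathrm{KL}$. We also use the squared Hellinger distance, $H^2(q,q')=\sum_y(\sqrt{q_y}-\sqrt{q'_y})^2\le\mathrm{KL}(q\|q')$.

**Definition 1** *A learning problem consists of a race, a positive prior $q^0$, features $f(y)\in\mathbf R^J$, and a training sample of size $N$, with empirical measure $\tilde p$ and nonsingular empirical feature covariance $\Sigma$.*

**Problem 1** *(Primal Problem, Given $\alpha>0$) Minimize $D(q\|q^0)$ subject to $Nc(q)^T\Sigma^{-1}c(q)\le\alpha$, where $c(q)=E_q[f]-E_{\tilde p}[f]$.*

The solutions, $q_\alpha$, form the efficient frontier. For large $\alpha$ we have $q_\alpha=q^0$.

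To state the dual, let $v\in\mathbf R^m$, and let $\mu(v)$ be the unique solution of $\sum_yO_y^{-1}U^{-1}(v_y-\mu)=1$. Let $q[v]$ be the probability vector proportional to $1/(O_yU'(U^{-1}(v_y-\mu(v))))$. By Equation 1, $u(q[v])=v-\mu(v)$. Since $D(q\|q[v])\ge0$,

$$\mu(v)=\max_qE_q[v-u(q)]. \tag{3}$$

Thus $\mu$ is convex, with gradient $q[v]$. Put $\psi(\beta)=\mu(u(q^0)+\beta^Tf)$.

**Problem 2** *(Dual Problem, Given $\alpha$) Maximize over $\beta\in\mathbf R^J$*

$$h_\alpha(\beta)=\beta^TE_{\tilde p}[f]-\psi(\beta)-\sqrt{\alpha\beta^T\Sigma\beta/N}.$$

We use Theorem 1 and Appendix C of Friedman and Sandow (2003) in the following form. For $\alpha>0$, Problem 2 has a solution $\beta$, the two problems have the same value, and $q_\alpha=q[u(q^0)+\beta^Tf]$.

**Definition 2** *The divergence from the prior and the in-sample gain are*

$$F(\alpha)=D(q_\alpha\|q^0)=h_\alpha(\beta),\qquad G(\alpha)=E_{\tilde p}[u(q_\alpha)-u(q^0)]=h_0(\beta).$$

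Both are known before the hold-out sample is seen, and $G\ge F\ge0$.

### 2.2 The Shape of the Frontier

#### 2.2.1 A Necessary Condition

**Theorem 1** *For all $\alpha,\alpha'>0$, with $\theta=\sqrt{\alpha/\alpha'}$,*

$$D(q_\alpha\|q_{\alpha'})\le F(\alpha)-\theta F(\alpha')-(1-\theta)G(\alpha'). \tag{4}$$

Proof: Let $\beta$ maximize $h_{\alpha'}$, and put $\rho=\sqrt{\beta^T\Sigma\beta/N}$. Differentiating $h_{\alpha'}(s\beta)$ at $s=1$ gives $\beta^Tc(q_{\alpha'})=-\rho\sqrt{\alpha'}$. The Cauchy–Schwarz inequality gives $\beta^Tc(q_\alpha)\ge-\rho\sqrt\alpha$. The vector $z=u(q_{\alpha'})-u(q^0)$ differs from $\beta^Tf$ by a constant, so

$$E_{q_\alpha}[z]\ge\theta E_{q_{\alpha'}}[z]+(1-\theta)E_{\tilde p}[z].$$

The three expectations are $F(\alpha)-D(q_\alpha\|q_{\alpha'})$, $F(\alpha')$ and $G(\alpha')$. □

If $F$ is plotted against $\sqrt\alpha$, the right side of Equation 4 is the height of the graph above its supporting line at $\sqrt{\alpha'}$. Adding to Equation 4 the same inequality with $\alpha$ and $\alpha'$ interchanged, multiplied by $\theta$, eliminates $F$.

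**Corollary 1** *For $\alpha<\alpha'$,*

$$D(q_\alpha\|q_{\alpha'})+\theta D(q_{\alpha'}\|q_\alpha)\le(1-\theta)\,\big(G(\alpha)-G(\alpha')\big). \tag{5}$$

*In particular, $G$ is nonincreasing.*

#### 2.2.2 Sufficiency

Fix a utility and a race. For $k=0,\dots,K$, where $K\ge1$, prescribe positive probability vectors $q_k$ and numbers $r_k,F_k,G_k$, with $r_0>\dots>r_K>0$ and $F_0=G_0=0$.

**Definition 3** *These data are attainable if, for every $\epsilon>0$, there are a learning problem, on a race obtained by adding states, and tolerances $\alpha_k$ proportional to $r_k^2$, such that for every $k$:*

*(i) on the original states, $q_{\alpha_k}$ and $b(q_{\alpha_k})$ are within $\epsilon$ of $q_k$ and $b(q_k)$;*

*(ii) $F(\alpha_k)$ and $G(\alpha_k)$ are within $\epsilon$ of $F_k$ and $G_k$.*

By (i), the total probability of the added states tends to zero with $\epsilon$.

**Theorem 2** *The data are attainable if and only if, for all $j$ and $k$,*

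$$D(q_k\|q_j)\le F_k-\frac{r_k}{r_j}F_j-\Big(1-\frac{r_k}{r_j}\Big)G_j. \tag{6}$$

*In that case, $K$ features and $2K+3$ added states suffice, and we can arrange that $\sup_\alpha G(\alpha)\le G_K+\epsilon$. The training sample can be any prescribed sample on the original states, together with $K+2$ further observations.*

Proof: See Appendix A.

#### 2.2.3 Example: A Constant Rate of Gain

Let $\varphi(z)=e^{-z}-1+z$ and $0=t_0<\dots<t_K$. For $\sigma>0$, take

$$r_k=e^{-t_k},\qquad G_k=\sigma t_k,\qquad F_k=\sigma\varphi(t_k). \tag{7}$$

The right side of Equation 6 is then $\sigma\varphi(t_k-t_j)$. The function $\varphi$ is convex, and $\varphi(z)/z^2=\int_0^1(1-s)e^{-sz}ds$ is decreasing. Since $\varphi(1)=1/e$, it follows that

$$\varphi(z)\ge\tfrac13\min(z^2,|z|). \tag{8}$$

Hence any models with $D(q_k\|q_j)\le\frac\sigma3\min(|t_k-t_j|^2,|t_k-t_j|)$ can be placed approximately on a frontier. For large $\sigma$, every finite sequence qualifies. Frontiers can therefore visit any models in any order, and a bound on overfitting must take the in-sample gain into account.

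### 2.3 The Price of Hindsight

**Definition 4** *For a family $\nu=(\nu_\alpha)$ of probability vectors, let*

$$S_n(\nu)=\sum_{y_1,\dots,y_n}\ \sup_\alpha\ \prod_{i=1}^n\nu_\alpha(y_i).$$

*The price of hindsight, $S_n(A)$, of a search range $A$ is this sum for $\nu_\alpha=b(q_\alpha)$, $\alpha\in A$.*

Reinvesting with weights $b$ turns one dollar into $\prod_ib_{y_i}O_{y_i}$. Thus $S_n(A)$ is the capital needed to match, on every sequence of $n$ races, the wealth that one dollar produces under the best $\alpha$ for that sequence. A list of $K$ models has price at most $K$.

For $U=\log$, and any true measure $p$,

$$E_p\Big[\sup_{\alpha\in A}\prod_i\frac{q_\alpha(Y_i)}{p(Y_i)}\Big]\le S_n(A),$$

with equality if $p$ is positive. With probability at least $1-\delta$, the selected model's hold-out log-likelihood therefore exceeds that of $p$ by at most $\log(S_n(A)/\delta)$.

From now on, let

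$$A=[\alpha_1,\alpha_2],\qquad L=\tfrac12\log(\alpha_2/\alpha_1)>0,$$

and let $\Delta>0$ be an upper bound for $G(\alpha_1)-G(\alpha_2)$. Define

$$\Phi(\tau,L)=\begin{cases}1+\sqrt{\tau L},&L\le\tau,\\ 1+\tau\log^2(eL/\tau),&L\ge\tau.\end{cases}$$

#### 2.3.1 Upper Bound

**Lemma 1** *Let $\nu_t$, $0\le t\le L$, be probability vectors such that*

$$nH^2(\nu_s,\nu_t)\le\min(1,t-s)\,\big(\gamma(t)-\gamma(s)\big)\quad\text{for }s<t,$$

*where $\gamma(L)-\gamma(0)\le\tau$. Then $S_n(\nu)\le27\,\Phi(\tau,L)$.*

Proof: See Appendix B.

**Theorem 3** *Suppose that $w_0=0$, that $-WU''(W)/U'(W)\ge1/2$ for all $W$, and that $\lambda(q_\alpha)\ge\lambda>0$ on $A$. Then*

$$S_n(A)\le27\,\Phi(n\Delta/\lambda,L). \tag{9}$$

*For $U=\log$, this holds with $\lambda=1$, and we also have*

$$S_n(A)\le1+\tfrac12\sqrt{n\Delta L}. \tag{10}$$

Proof: The function $\sqrt W\,U'(W)$ is nonincreasing. By Equations 1 and 2, with $b=b(q)$ and $b'=b(q')$,

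$$D(q\|q')\ge\lambda(q)\sum_yb_y\int_1^{b'_y/b_y}(1-z^{-1/2})\,dz=\lambda(q)H^2(b,b').$$

Parameterize $A$ by $t=\frac12\log(\alpha_2/\alpha)$. In Equation 5 we then have $\theta=e^{-|t-s|}$, so $1-\theta\le\min(1,|t-s|)$. Lemma 1, with $\gamma=nG/\lambda$, gives Equation 9.

For Equation 10, we bound a maximum by a total variation, as in Davies (1987). Take a partition of $[0,L]$ with steps $z_k$, across which $G$ increases by $\Delta_k$. Let $Q_k$ be the $n$-fold product of the $k$th model, and let $V_k=\sum(Q_k-Q_{k-1})_+$, summed over sequences. Pinsker's inequality and Equation 5 give

$$2V_k^2\le n\Delta_k\frac{1-e^{-z_k}}{1+e^{-z_k}}\le\frac{n\Delta_kz_k}2.$$

By the Cauchy–Schwarz inequality, $\sum\max_kQ_k\le1+\sum_kV_k\le1+\frac12\sqrt{n\Delta L}$. Refining the partition completes the proof. □

For example, take $n=1000$, $\Delta=0.1$ and $\alpha_2/\alpha_1=10^6$. The price of hindsight is less than 15, whatever the features are.

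#### 2.3.2 Lower Bound

**Theorem 4** *Let $U=\log$. For all $n\ge1$, $\Delta>0$ and $L>0$, there are a learning problem with $\sup_\alpha G(\alpha)\le\Delta$ and a range $A$ of logarithmic length $L$ such that*

$$S_n(A)\ge c_0\,\Phi(n\Delta,L).$$

*Moreover, the constant $1/2$ in Equation 10 cannot be reduced.*

Proof: See Appendix C.

For fixed $L$ and $\Delta$, the worst-case price is of order $\sqrt n$, as for a regular family with one parameter. When $L$ is of order $n$, it is of order $n$, as for a family with two. Beyond that it grows very slowly with $L$, but without bound, even if $n=1$.

#### 2.3.3 The Entire Frontier

If the range is unrestricted, the number of states takes over the role of $L$.

**Theorem 5** *Let $U=\log$ and $\tau=n\Delta$. Every learning problem with at most $m$ states and $\sup_\alpha G(\alpha)\le\Delta$ satisfies*

$$S_n((0,\infty))\le C_0\big(1+\tau\log^2(2nm)\big).$$

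*If $m\ge3\tau+8$, some such problem satisfies $S_n((0,\infty))\ge c_0(1+\tau\log^2(m/\tau))$.*

Proof: See Appendices B and C.

For fixed $\Delta$, large $n$ and $m\ge n^2$, both bounds are of order $n\log^2m$.

### 2.4 Selecting a Model on the Hold-Out Sample

Let $Y_1,\dots,Y_n$ be independent draws from $p$, independent of the training sample. Let $\hat\alpha$ maximize $\sum_iu_{Y_i}(q_\alpha)$ over $A$. Expectations in the next theorem are conditional on the training sample.

**Theorem 6** *(i) If $U=\log$, then for every learning problem and every $p$,*

$$E\,H^2(p,q_{\hat\alpha})\le\min_{\alpha\in A}\mathrm{KL}(p\|q_\alpha)+\frac4n\log\big(27\,\Phi(n\Delta,L)\big).$$

*(ii) For general $U$, suppose that $p$ is positive, and that all $W_y(p)$ and $W_y(q_\alpha)$, $\alpha\in A$, lie in a compact interval $I\subset(w_0,\infty)$. There is a constant $C$, depending only on $U$ and $I$, such that for $0<\epsilon<1$,*

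$$(1-\epsilon)\,E\,D(p\|q_{\hat\alpha})\le\min_{\alpha\in A}D(p\|q_\alpha)+\frac C{\epsilon n}\log\big(27\,\Phi(n\Delta,L)\big).$$

Proof: See Appendix D.

For fixed $\Delta$ and $L$, the remainder is of order $(\log n)/n$. The examples in Theorem 4 use a specially chosen training sample, so one might hope to remove the logarithm when both samples come from $p$. This is impossible, even with the usual split of the data and a short search range.

**Theorem 7** *Let $U=\log$ and $N=3n$. For all large $n$, there are a race, a prior, features, a range $A=[\alpha_1,16\alpha_1]$ and finitely many measures $p_i$ with the following properties, when both samples are drawn from $p_i$.*

*(i) With probability tending to one, uniformly in $i$, we have $G(\alpha_1)\le1$ and $\min_{\alpha\in A}\mathrm{KL}(p_i\|q_\alpha)\le1/n$.*

*(ii) For every estimator $\hat q$ based on the two samples, there is an $i$ for which $H^2(p_i,\hat q)\ge c_0(\log n)/n$ with probability at least $c_0$.*

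Proof: See Appendix E.

Hold-out selection therefore has a worst-case remainder of the best possible order.

### 2.5 Summary

An investor with logarithmic utility can discount his backtest as follows.

1. Fix the range $[\alpha_1,\alpha_2]$, using the training sample only.
2. Compute $\Delta$, the difference between the in-sample utilities of the two end models.
3. Search the range as finely as desired on the hold-out sample.
4. Correct the best likelihood ratio as if $1+\frac12\sqrt{n\Delta L}$ models had been tried, or $27\,\Phi(n\Delta,L)$ models if that is fewer.

By Theorem 4, no bound on the price of hindsight in terms of $n$, $\Delta$ and $L$ improves on this by more than a constant factor.

## 3. Conditional Density Models

In Section 3 of Friedman and Sandow (2003), a model is a conditional density $q(y|x)$, possibly with point masses. All joint measures, including the true one, have the same marginal $\tilde p_x$. We adopt this convention and take all divergences between joint measures.

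**Theorem 8** *Suppose that the Pareto optimal models are given by the dual problem (their Problem 9). Then Theorem 1 and Corollary 1 hold. If $U=\log$ and the densities are pointwise continuous in $\alpha$, then Equations 9 and 10 and Theorem 6(i) hold as well, with integrals in place of sums.*

Proof: In the proof of Theorem 1, $z$ now differs from $\beta^Tf$ by a function of $x$. This function has the same expectation under $q_\alpha$, $q_{\alpha'}$ and $\tilde p$, so it cancels. The remaining proofs use Equation 5 and continuity in $\alpha$, and do not involve the number of states. □

Discrete models are a special case, so the lower bounds apply here too. The common marginal is essential to our argument: we make no claim about hold-out values of $x$ outside the support of $\tilde p_x$.

## Appendix A. Proof of Theorem 2

### A.1 Confining the Dual Variable

We first show that improbable states with large features act as constraints on $\beta$. Fix a race, a prior and features, with the associated function $\psi$. Let

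$$P=\{\beta:\eta_i^T\beta\le\rho_i\text{ for all }i\}$$

be a bounded polytope that contains $0$ and has nonempty interior. For large $M$, we add two kinds of states, all with odds $M$, and extend $v^0=u(q^0)$ to them:

- one *barrier state* for each facet, with feature vector $M\eta_i$ and $v^0=-M\rho_i-\sqrt M$;
- finitely many *inert states*, with fixed feature vectors and $v^0=-\sqrt M$.

The prior on the enlarged race is $q[v^0]$. Fix a training sample on the original and inert states, with nonsingular $\Sigma$. Let $h^M_\alpha$ be the dual objective of the enlarged problem, and let $h_\alpha$ be formed from the same sample and the original $\psi$.

**Lemma 2** *For $\alpha\ge0$, $\max h_\alpha^M\to\max_Ph_\alpha$ as $M\to\infty$. For $\alpha>0$, every sequence $M\to\infty$ has a subsequence along which, for some maximizer $\bar\beta$ of $h_\alpha$ on $P$:*

*(i) $G(\alpha)\to h_0(\bar\beta)$;*

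*(ii) the probabilities and weights of $q_\alpha$ on the original states converge to those of $q[u(q^0)+\bar\beta^Tf]$ in the original race.*

Proof: Put $\psi_M(\beta)=\mu(v^0+\beta^Tf)$, computed in the enlarged race. Then $h_\alpha^M=h_\alpha+\psi-\psi_M+\psi_M(0)$. Set $U^{-1}=\infty$ above the range of $U$. By Assumption 1, $U^{-1}(-z)/z\to0$ and $U^{-1}(z)/z\to\infty$ as $z\to\infty$.

Consider the total contribution of the added states to the equation that defines $\mu$, for $(\beta,\mu)$ in a bounded set. It is at least $-o(1)$. It is $o(1)$ if $\beta\in P$, and it tends to infinity if $\beta$ stays at a positive distance from $P$. The contribution of the original states is continuous, is strictly decreasing in $\mu$ where finite, and equals one at $\mu=\psi(\beta)$. Hence, uniformly on compact sets,

$$\psi_M\ge\psi-o(1),\qquad\psi_M\to\psi\text{ on }P,\qquad\psi_M\to\infty\text{ off }P.$$

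On the boundary of any $\delta$-neighborhood of $P$, we eventually have $h^M_\alpha<0=h^M_\alpha(0)$. By concavity, the maximizers $\beta_M$ then lie in that neighborhood. Pass to a subsequence with $\beta_M\to\bar\beta\in P$. Since

$$h_\alpha(\bar\beta)+o(1)\ge h_\alpha^M(\beta_M)\ge\max_Ph_\alpha-o(1),$$

the point $\bar\beta$ is a maximizer on $P$, the values converge, and $\psi_M(\beta_M)\to\psi(\bar\beta)$. This gives (i). It also gives the convergence, on the original states, of the weights and of the unnormalized probabilities $1/(O_yU'(W_y))$.

It remains to show that the added states have vanishing probability. On inert states, and on barrier states whose facets do not contain $\bar\beta$, the wealth tends to $w_0$. Their probabilities are therefore $o(1/M)$. Let $\beta^\circ$ be an interior point of $P$. The constraint in Problem 1 keeps $(\bar\beta-\beta^\circ)^TE_{q_\alpha}[f]$ bounded. The states considered so far make a bounded contribution to this quantity. Each remaining state contributes its probability times $M\eta_i^T(\bar\beta-\beta^\circ)$, and $\eta_i^T(\bar\beta-\beta^\circ)>0$. These probabilities are therefore $O(1/M)$. □

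### A.2 Necessity and Sufficiency

For necessity, apply Theorem 1 in the enlarged race. Discard the nonnegative terms of Equation 2 that belong to added states, and let $\epsilon\to0$.

For sufficiency, we may assume that Equation 6 is strict for $j\ne k$. Indeed, we can add to $F_k$ and $G_k$ the values in Equation 7, with $t_k=\log(r_0/r_k)$ and arbitrarily small $\sigma$.

Put $a_j=(G_j-F_j)/r_j$, so that $a_0=0$. Equation 6 becomes

$$G_j-r_ka_j+D(q_k\|q_j)<F_k\qquad(j\ne k), \tag{11}$$

and the two sides are equal when $j=k$. For $j\ge1$, the two inequalities involving $0$ and $j$ give $0<F_j<(r_0-r_j)a_j$. Hence $a=(a_1,\dots,a_K)^T$ is positive.

On the original race, take the prior $q_0$ and the features $f_j=u(q_j)-u(q_0)$, $j=1,\dots,K$. Let $P=\{\beta\ge0:\sum_{j\ge1}\beta_j\le1\}$, which has $K+1$ facets, and write $\beta_0=1-\sum_{j\ge1}\beta_j$. By Equation 3, for each $k$,

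$$\psi(\beta)=\mu\Big(\sum_{j=0}^K\beta_ju(q_j)\Big)\ge-\sum_{j=0}^K\beta_jD(q_k\|q_j). \tag{12}$$

At the vertex $\beta_k=1$, we have $\psi=0$ and the model is $q_k$.

Introduce $K+2$ inert states, with feature vectors $z+e_1,\dots,z+e_K$ and $z\pm Ra$, where the $e_j$ are the coordinate vectors. Add one observation of each to the prescribed sample. Choose $z$ so that $E_{\tilde p}[f]=(G_1,\dots,G_K)^T$; this choice does not depend on $R$. Then

$$\Sigma=\Sigma_0+\frac{2R^2}Naa^T,$$

where $\Sigma_0$, the covariance for $R=0$, is nonsingular.

Put $\alpha_k=N^2r_k^2/(2R^2)$. As $R\to\infty$, $h_{\alpha_k}$ converges uniformly on $P$ to

$$\sum_{j=0}^K\beta_j(G_j-r_ka_j)-\psi(\beta).$$

By Equations 11 and 12, this function has maximum $F_k$, attained only at $\beta_k=1$. For large $R$, all maximizers of $h_{\alpha_k}$ on $P$ are therefore close to that vertex, where $h_0=G_k$. Fix such an $R$, and take $M$ large in Lemma 2. This proves attainability.

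Finally, the algebra that led to Corollary 1 gives $D(q_K\|q_j)\le G_K-G_j$. Equation 12 with $k=K$ then gives $\max_Ph_0\le G_K$. Since $\sup_\alpha G(\alpha)\le\max h_0^M$, the bound on $G$ follows from Lemma 2. □

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

Let $\xi_t(y_1,\dots,y_n)=\prod_i\nu_t(y_i)^{1/2}$. These are Euclidean unit vectors, and $\|\xi_t-\xi_s\|^2\le nH^2(\nu_s,\nu_t)$. In particular, they depend continuously on $t$.

Fix an integer $K\ge1$, and let $T_j$ be the grid in $[0,L]$ with mesh $L/(K2^j)$. Let $\sigma_j^2$ be the sum of $\|\xi_t-\xi_s\|^2$ over adjacent pairs in $T_j$. The increments of $\gamma$ telescope, so

$$\sigma_j^2\le\tau\min\big(1,L/(K2^j)\big).$$

Each point of $T_j$ belongs to $T_{j-1}$ or is adjacent to a point that does. Bounding squared maxima by sums of squares, coordinate by coordinate, we obtain

$$\Big\|\max_{t\in T_l}\xi_t\Big\|\le\sqrt{K+1}+\sum_{j=1}^l\sigma_j. \tag{13}$$

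The left side tends to $S_n(\nu)^{1/2}$ as $l\to\infty$.

If $L\le\tau$, take $K=\lceil\sqrt{\tau L}\rceil$; then $\sum_j\sigma_j\le2.5(\tau L)^{1/4}$. If $L\ge\tau$, take $K=\lceil\tau\rceil$; then

$$\sum_j\sigma_j\le\sqrt\tau\,\big(\log_2(L/\tau)+3.5\big)\le3.5\sqrt\tau\log(eL/\tau).$$

In both cases, $S_n(\nu)\le2(K+1)+2(\sum_j\sigma_j)^2\le27\,\Phi(\tau,L)$. □

### B.2 The Upper Bound in Theorem 5

Replace $q_\alpha$ by $\nu_\alpha=(nq_\alpha+1/m)/(n+1)$. This does not increase Hellinger distances, and it reduces each $n$-fold product by at most a factor $e$. All coordinates are now at least $1/(2nm)$.

By monotone convergence, it suffices to treat a compact range of $\alpha$. On it, $s=nG(\alpha)$ is continuous and runs through an interval of length at most $\tau$. By Equation 5, we may index the models by $s$, and $nH^2(\nu_s,\nu_{s'})\le|s-s'|$.

Apply Equation 13 to grids in $s$, with $K=\lceil\tau\rceil$ and $\sigma_j^2\le\tau$. Stop at $l=\lceil\log_2(2n^2m)\rceil$. Every model is then within squared Hellinger distance $1/(2n^3m)$ of a grid model. Its coordinates are at most $(1+1/n)^2$ times those of that model. Hence the price is at most $e^3(\sqrt{\tau+2}+l\sqrt\tau)^2$. □

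## Appendix C. Proofs of the Lower Bounds

### C.1 A Moving Peak

**Lemma 3** *For $0<\kappa\le1$, there is a positive even density $g$ on $\mathbf R$ such that*

$$\mathrm{KL}(g(\cdot-z)\|g)\le\kappa\min(z^2,|z|)\quad\text{for all }z, \tag{14}$$

*and $g\ge c_0\kappa\log^2(e/\kappa)$ on $[-1,1]$.*

Proof: For $0<\epsilon\le1$, put

$$\ell(y)=\log_+\frac1{\epsilon(1+|y|)},\qquad w(y)=e^{-\epsilon|y|}+\ell(y),\qquad g=w^2/Z,$$

where $Z=\int w^2$. Since $0\le\ell(y)\le\log_+(1/(\epsilon|y|))$, rescaling $y$ gives

$$1/\epsilon\le Z\le C_0/\epsilon,\qquad\int g(y)\big(\log w(y)+\epsilon|y|\big)\,dy\le C_0. \tag{15}$$

In particular, $g\ge c_0\epsilon\log^2(e/\epsilon)$ on $[-1,1]$.

Suppose first that $|z|\ge1/\epsilon$. We have $w(y+z)\ge e^{-\epsilon|y|-\epsilon|z|}$, so Equation 15 bounds the divergence by $2C_0+2\epsilon|z|$. This is at most a constant times $\epsilon|z|$.

Suppose next that $|z|\le1/\epsilon$, and put $\delta(y)=\ell(y-z)-\ell(y)$. Then

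$$|\delta(y)|\le\log\Big(1+\frac{|z|}{1+\min(|y|,|y-z|)}\Big).$$

For $j=2$ and $j=4$, it follows that

$$\int|\delta|^j\le4\int_1^\infty\log^j(1+|z|/s)\,ds\le C_0\min(z^2,|z|).$$

Let $d(y)=w(y-z)-w(y)$, so that $|d|\le|\delta|+2\epsilon|z|e^{-\epsilon|y|}$. We have $w\ge e^{-\epsilon|y|}$, and $\delta$ vanishes for $|y|\ge2/\epsilon$. Bounding $\mathrm{KL}$ by the chi-square divergence gives

$$\mathrm{KL}(g(\cdot-z)\|g)\le\frac1Z\int d^2\Big(2+\frac dw\Big)^2\le C_0\epsilon\int\big(\delta^2+\delta^4+\epsilon^2z^2e^{-2\epsilon|y|}\big)\,dy.$$

In both cases, the divergence is at most $C_0\epsilon\min(z^2,|z|)$, where we may assume that $C_0\ge1$. Take $\epsilon=\kappa/C_0$. □

### C.2 Theorem 4 and the Lower Bound in Theorem 5

Put $\tau=n\Delta$ and $\kappa=\tau/(6L)$. Let $g$ be a positive density that satisfies Equation 14.

Let $t_k=kL/K$, $k=0,\dots,K$, and divide $\mathbf R$ into $K+1$ cells according to the nearest $t_k$. Let $\nu_k$ be the distribution of the cell under $g(\cdot-t_k)$. Add one state, $*$, and put

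$$q_k=\frac n{n+1}\delta_*+\frac1{n+1}\nu_k.$$

By the data processing inequality and Equation 8,

$$\mathrm{KL}(q_k\|q_j)\le\frac{3\kappa}n\varphi(t_k-t_j)=\frac\Delta{2L}\varphi(t_k-t_j).$$

Apply Theorem 2 to Equation 7, with $\sigma=\Delta/(2L)$. We obtain a problem with $3K+5$ states and $\sup G\le\Delta$. Its frontier passes arbitrarily near each $q_k$, within a range of logarithmic length $L$. Counting only the sequences with exactly one entry other than $*$, we find

$$S_n\big((q_k)_k\big)\ge\Big(\frac n{n+1}\Big)^n\sum_k\nu_k(k)\ge\frac1e\sum_k\nu_k(k).$$

If the approximation is close enough, $S_n(A)$ is at least half of this. It is also at least one.

If $L\ge\tau$, use Lemma 3 and $K=\lceil L\rceil$. Then

$$\sum_k\nu_k(k)\ge L\min_{[-1,1]}g\ge c_0\tau\log^2(eL/\tau).$$

The choice $L=\lfloor(m-5)/3\rfloor$ gives the lower bound in Theorem 5, since then $L\ge\max(\tau,m/10)$.

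If $L\le\tau$, use $g(y)=\frac\rho2e^{-\rho|y|}$ with $\rho=\sqrt{\kappa/6}\le\kappa$. Its divergence at shift $z$ is $\varphi(\rho|z|)\le\min(\rho^2z^2/2,\rho|z|)$, so Equation 14 holds. As $K\to\infty$,

$$\sum_k\nu_k(k)\to1+\rho L/2=1+\sqrt{\tau L}/12.$$

For the last assertion of Theorem 4, let $n=1$ and use this density with any $\rho\ge1$. Take $q_k=\nu_k$, without the state $*$. Since $\varphi(\rho|z|)\le\rho^2\varphi(z)$, Equation 7 applies with $\sigma=\rho^2$. In the limit, $\Delta=\rho^2L$ and the price is at least $1+\rho L/2=1+\frac12\sqrt{\Delta L}$. □

## Appendix D. Proof of Theorem 6

We pass from risk to a Shtarkov sum by tilting $p$, following Grünwald and Mehta (2019). Let $w_\alpha$ be positive functions on the support of $p$, and put $\nu_\alpha=pw_\alpha/E_p[w_\alpha]$. Jensen's inequality gives

$$E\Big[\sum_i\log w_{\hat\alpha}(Y_i)-n\log E_p[w_{\hat\alpha}]\Big]\le\log S_n(\nu). \tag{16}$$

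If

$$H^2(\nu_\alpha,\nu_{\alpha'})\le D(q_\alpha\|q_{\alpha'}), \tag{17}$$

then Equation 5 and Lemma 1 give $S_n(\nu)\le27\,\Phi(n\Delta,L)$. To check Equation 17, we use the fact that normalizing two vectors multiplies their squared distance by at most the reciprocal of the product of their norms.

(i) Take $w_\alpha=(1+\sqrt{q_\alpha/p})/2$. Then

$$\log w_\alpha\ge\tfrac14\log(q_\alpha/p),\qquad E_p[w_\alpha]=1-\tfrac14H^2(p,q_\alpha)\ge\tfrac12.$$

Each coordinate of $\sqrt{pw_\alpha}$ is a function of $\sqrt{q_\alpha}$ with derivative at most $1/\sqrt8$. Hence $H^2(\nu_\alpha,\nu_{\alpha'})\le\frac14H^2(q_\alpha,q_{\alpha'})$, and Equation 17 holds. By the definition of $\hat\alpha$,

$$E\sum_i\log\frac{q_{\hat\alpha}(Y_i)}{p(Y_i)}\ge-n\min_\alpha\mathrm{KL}(p\|q_\alpha).$$

Substitution in Equation 16 proves (i).

(ii) On $I$, both $U'$ and $-U''$ are bounded above and away from zero. Equation 2 therefore gives

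$$E_q\big[(u(q)-u(q'))^2\big]\le C_1D(q\|q')$$

for any two of the measures in question. By Equation 1, the ratios $p(y)/q_\alpha(y)$ are within a bounded factor of each other. One of them is at most one, so $p\le C_2q_\alpha$. The constants depend only on $U$ and $I$.

Put $z_\alpha=u(q_\alpha)-u(p)$ and $w_\alpha=e^{\eta z_\alpha}$, with $\eta=\epsilon/C$. For large $C$, we have $|\eta z_\alpha|\le1$, and

$$E_p[w_\alpha]\le1-\eta D(p\|q_\alpha)+\eta^2E_p[z_\alpha^2]\le1-\eta(1-\epsilon)D(p\|q_\alpha).$$

Also,

$$H^2(\nu_\alpha,\nu_{\alpha'})\le2\eta^2E_p[(z_\alpha-z_{\alpha'})^2]\le2C_1C_2\eta^2D(q_\alpha\|q_{\alpha'}),$$

which gives Equation 17 for large $C$. Finally, $E\sum_iz_{\hat\alpha}(Y_i)\ge-n\min_\alpha D(p\|q_\alpha)$. Substitution in Equation 16 proves (ii). □

## Appendix E. Proof of Theorem 7

Many irrelevant features supply an in-sample gain, which we use to lead the frontier past all the vertices of a small cube of models.

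### E.1 The Construction

Let $d=\lfloor\frac1{40}\log_2n\rfloor$, $K=2^d$, $B=K^3$ and $J=1+d+B^4$. Note that $B^{12}/N\to0$. Take the states $y\in\{-1,1\}^J$, the uniform prior, and $f(y)=y/\sqrt N$. The model with parameter $\beta$ is the product measure $q^{(\beta)}\propto e^{\beta^Ty/\sqrt N}$. Since $(\log\cosh)''\le1$,

$$\mathrm{KL}(q^{(\beta)}\|q^{(\beta')})\le\|\beta-\beta'\|^2/(2N). \tag{18}$$

List the points of $\{-1,1\}^d$ as $\gamma_1,\dots,\gamma_K$, and let $p_i$ have parameter $(B,\gamma_i,0)$. Put

$$t_k=k/K,\qquad s_k=1+\frac{4t_k-t_k^2}{8B},\qquad P_k=\{(B+t_k,\gamma_k,v):\|v\|_\infty\le s_k/B^2\}.$$

Let $P$ be the convex hull of $0$ and the sets $P_k$. These sets span $\mathbf R^J$, so $P$ has nonempty interior. Add the barrier states of Appendix A, to which the $p_i$ give probability zero. Take $A=[B^2/64,B^2/4]$.

### E.2 Proof of (i)

Let $Z$ be the sum of the training observations divided by $\sqrt N$. Split it into its first $1+d$ coordinates, $Z'$, and the rest, $Z''$. Let $\Gamma=N\Sigma$, and put $g=\|Z''\|_1/B^2$. Under $p_i$, with probability tending to one uniformly in $i$,

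$$\|Z'-(B,\gamma_i)\|\le d,\qquad B^2/2\le g\le B^2,\qquad\|\Gamma-I\|\le B^{-2}. \tag{19}$$

Indeed, the first norm has second moment $O(d)$, and the Frobenius norm of $\Gamma-I$ has second moment $O(J^2/N)=o(B^{-4})$. The coordinates of $Z''$ are independent, with variance one and with mean absolute value tending to $\sqrt{2/\pi}$. The inequalities of Markov and Chebyshev give Equation 19.

Fix a sample that satisfies Equation 19. Put $r=g(2-t_i)/(4B)$ and $\alpha=r^2$, so that $\alpha\in A$. On $P$ we have $\|\beta\|\le2B$, and hence

$$Nh_\alpha(\beta)=Z^T\beta-N\sum_j\log\cosh\frac{\beta_j}{\sqrt N}-r\sqrt{\beta^T\Gamma\beta}=Z^T\beta-\tfrac12\|\beta\|^2-r\|\beta\|+O(1).$$

Write $\beta\in P$ as a convex combination, with weight $\omega_0$ on $0$ and weight $\omega_k$ on a point of $P_k$. Complete the square in the first $1+d$ coordinates, and bound $\|\beta\|$ below by the first coordinate. This gives

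$$Nh_\alpha(\beta)\le\tfrac12\|Z'\|^2+\sum_{k\ge1}\omega_kT_k+O(1),$$

where

$$T_k=gs_k-r(B+t_k)=T_i-\frac{g(t_k-t_i)^2}{8B},\qquad T_i\ge g/2.$$

Now take the point of $P_i$ with $v=s_i\,\mathrm{sign}(Z'')/B^2$. Its norm is at most $B+t_i+(d+4)/(2B)$, so at this point

$$Nh_\alpha\ge\tfrac12\|Z'\|^2+T_i-O(d^2).$$

We have $T_i\ge B^2/4$, and $T_i-T_k\ge K/16$ for $k\ne i$. Every maximizer on $P$ therefore satisfies

$$\omega_0=O(d^2/B^2),\qquad1-\omega_i=O(d^2/K).$$

Its three blocks differ from those of $(B,\gamma_i,0)$ by at most $1+o(1)$, $o(1)$ and $1+o(1)$ in norm. By Equation 18,

$$\mathrm{KL}(p_i\|q^{(\beta)})\le(1+o(1))/N<1/n.$$

Moreover, $h_0(\beta)\le Z^T\beta/N=O(B^2/N)<1$ throughout $P$.

For fixed $n$, there are finitely many training samples and indices $i$. By Lemma 2, one sufficiently large $M$ transfers both strict inequalities to the enlarged problem in all these cases. This proves (i).

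### E.3 Proof of (ii)

We use Assouad's lemma (see Tsybakov, 2009, Theorem 2.12). If distributions are indexed by $\{-1,1\}^d$ and neighboring ones have divergence at most $a$, then every estimator of the index has expected Hamming error at least $de^{-a}/4$ under one of them. For our $4n$ observations, Equation 18 allows $a=8/3$.

Given $\hat q$, let $p_{\hat\imath}$ be a nearest $p_k$ in Hellinger distance. The Hamming error is at most $d$. Hence, under some $p_i$, it is at least $c_0d$ with probability at least $c_0$.

If $\gamma_i$ and $\gamma_k$ differ in $l$ coordinates, then for large $n$,

$$H^2(p_i,p_k)=2\big(1-\cosh(N^{-1/2})^{-l}\big)\ge l/(2N).$$

Since $H(p_i,\hat q)\ge\frac12H(p_i,p_{\hat\imath})$, and $d$ is of order $\log n$, assertion (ii) follows. □
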